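# Online Bilateral Trade under Delays: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that posts prices to seller–buyer pairs may hear of acceptances late and of rejections never. The best known regret bound for this problem is $O(T^{2/3}\sqrt{\log T}+\mu\log T)$, where $\mu$ is the mean delay. We determine the minimax regret up to constant factors. When delays may depend on valuations, it is
$$\Theta\big(T^{2/3}+\mathbb E[D^s\wedge T]+\mathbb E[D^b\wedge T]\big)$$
for every pair of seller and buyer delay distributions. When delays are exogenous, the median can replace the mean, which is a polynomial improvement for heavy tails. When delays are chosen by an adaptive adversary with total delay $\mathsf D\le T^2$, the minimax regret is $\Theta(T^{2/3}+\sqrt{\mathsf D})$. One algorithm attains all three rates without knowing the horizon, the delays, or which model holds.

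## 1 Introduction

An intermediary in a two-sided market has to learn a price that both sides will accept. In online bilateral trade, it posts one price to each of $T$ seller–buyer pairs and competes with the gain from trade of the best fixed price. For independent valuations with bounded densities and immediate feedback, the minimax regret is $\Theta(T^{2/3})$ (Cesa-Bianchi et al., 2024).

Anonymous (2027) introduced a version in which only acceptances are reported, each after a random delay. That paper proves regret $O(T^{2/3}\sqrt{\log T}+\mu\log T)$ for both exogenous and valuation-dependent delays. It also proves a lower bound of order $\max\{T^{2/3},\mu\}$ using constant delays, and it leaves adversarial and history-dependent delays open.

The two terms of the bound make conflicting demands on an algorithm. To keep the censoring bias small, the learner should wait for signals about as long as it has already played, which leaves few chances to adapt. To avoid paying for a union bound over prices, it should adapt often.

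We meet both demands by using two observation windows. A long window locates the nearly optimal prices, and a short window supports a fast race among them. If the signals arriving between the two windows are rare, their effect has small variance and can be corrected accurately from old data. If they are common, the mean delay is so large that the race is unnecessary.

Our contributions are as follows. The Lipschitz constant of the valuation distributions is treated as fixed.

- **Valuation-dependent delays.** We prove regret $O(T^{2/3}+\mu)$ (Theorem 2), removing both logarithms from Theorem 3 of Anonymous (2027). Delays may also depend on the posted price. We give a matching lower bound for every pair of delay distributions (Theorem 1).
- **Exogenous delays.** The same algorithm has regret $O(T^{2/3}+m)$, where $m$ is the median delay (Theorem 3). For tails $\Pr(D\ge t)=t^{-\alpha}$ with $0<\alpha<1/3$, this improves $O(T^{1-\alpha}\log T)$ to $O(T^{2/3})$. It also separates the two stochastic models polynomially.
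- **Adversarial delays.** The same algorithm has the optimal regret $O(T^{2/3}+\sqrt{\mathsf D})$ when delays depend arbitrarily on the history and the valuations (Theorem 4). This settles the rate in the setting left open above.

### 1.1 Related Work

**Online bilateral trade.** The decomposition of the gain from trade, and its estimation by uniformly random scouting prices, are due to Cesa-Bianchi et al. (2024). Later work treats global budget balance and other feedback models (Bernasconi et al., 2024; Chen et al., 2025; Jin, 2026). To our knowledge, Anonymous (2027) is the only earlier work with delays. We take from it the model and the idea of bounding truncation bias by the delay tail. We do not use its calibration at the boundary prices $0$ and $1$.

**Bandits with delayed feedback.** Vernade et al. (2020) exploit the fact that exogenous censoring only rescales rewards. We use a bilinear form of this fact. Manegueu et al. (2020) and Lancewicki et al. (2021) prove lower bounds by hiding a gap in the delay tail, and Han (2026) gives a multiscale delay lower bound for finitely many arms. For one-dimensional Lipschitz bandits with oblivious delays and uncensored rewards, Liu et al. (2026) obtain $O(T^{2/3}\log^{1/3}T+\sqrt{\mathsf D\log\mathsf D})$. These results do not apply directly here, because the gain from trade is never observed.

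**Robust and minimax bandit algorithms.** Our long-window stage samples each price inversely to its squared estimated gap. This follows BARBAR (Gupta et al., 2019) and its variant with fixed epoch lengths (Hu & Chen, 2025). Our race is a batched relative of MOSS (Audibert & Bubeck, 2009). Running-minimum indices and joint sampling of the leading arms also appear in Han (2026).

## 2 Model

The valuations $(S_t,B_t)\in[0,1]^2$ are i.i.d., and $S_t$ is independent of $B_t$. Both distribution functions are $M$-Lipschitz, with $M\ge1$. In round $t$ the learner posts $P_t\in[0,1]$. The seller accepts if $S_t\le P_t$, and the buyer accepts if $P_t\le B_t$.

**Delayed acceptance-only feedback.** Each side $i\in\{s,b\}$ has a delay $D^i_t\in\{0,1,\dots,\infty\}$. If side $i$ accepts, the learner receives the signal $(t,i)$ at the end of round $t+D_t^i$. Nothing else is revealed. Hence
$$X^i_{t,W}=\mathbb 1\{\text{side } i\text{ accepts in round }t,\ D^i_t\le W\}$$
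is known after round $t+W$.

**Delay processes.** Let $\mathcal F_t$ contain everything generated in rounds $1,\dots,t$, whether observed or not. Before round $t$ the environment chooses an $\mathcal F_{t-1}$-measurable kernel $K_t$. The learner then draws its price, fresh valuations are drawn, and $(D^s_t,D^b_t)\sim K_t(\cdot\mid S_t,B_t,P_t)$.

We call this general model *adversarial*. It is *stationary* if $K_t$ is one fixed kernel, and *exogenous* if that kernel also ignores its arguments. The valuation-dependent model of Anonymous (2027) is stationary, with no dependence on the price.

Write $D_t=\max\{D_t^s,D_t^b\}$ and define the tail
$$\rho_t(d)=\sup_{p}\Pr(D_t>d\mid\mathcal F_{t-1},P_t=p).$$
In the stationary case we write $\rho(d)$.

**Gain from trade and regret.** Let $g(p)=\mathbb E[(B-S)\mathbb 1\{S\le p\le B\}]$, $g^\star=\max_p g(p)$ and $\Delta(p)=g^\star-g(p)$. The regret is $R_T=\sum_{t\le T}\mathbb E\,\Delta(P_t)$. Put
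$$a^s(p)=\Pr(S\le p),\quad a^b(p)=\Pr(B\ge p),\quad h^s(p)=\int_p^1a^b,\quad h^b(p)=\int_0^pa^s .$$
Writing $B-S=(B-p)+(p-S)$ and using independence gives the decomposition of Cesa-Bianchi et al. (2024):
$$g=a^sh^s+a^bh^b,\qquad g'=f_Sh^s-f_Bh^b\ \text{ a.e.},\tag{1}$$
where $f_S,f_B$ are the densities. In particular, $g$ is $M$-Lipschitz.

Throughout, $c$ and $C$ denote positive universal constants.

## 3 Lower Bound

The truncated mean is unavoidable whatever the shape of the delay distribution. We encode the optimal price in binary and assign the longest delays to the valuations that reveal its finest digits. In round $t$, the learner can then locate that price only to within order $\Pr(D\ge t)$.

**Theorem 1.** *Let $M\ge24$ and $T\ge1$, and let $\mathcal D^s,\mathcal D^b$ be any distributions on $\{0,1,\dots,\infty\}$. For every learner, even one that knows these distributions, there is an i.i.d. instance with these delay marginals, in which each delay depends only on its own side's valuation, such that*
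$$R_T\ge c\big(T^{2/3}+\mathbb E[D^s\wedge T]+\mathbb E[D^b\wedge T]\big).$$

## 4 Online Bilateral Trade with Valuation-Dependent Delays

The algorithm and Lemmas 1–5 apply in the general adversarial model. Stationarity enters only in Theorem 2.

Epoch $j$ consists of the rounds in $[n_j,8n_j)$, and has parameters
$$n_j=8^j,\quad \varepsilon_j=2^{-j},\quad \eta_j=j\varepsilon_j,\quad \tau_j=\varepsilon_j^{1/4},\quad \ell_j=\lceil n_j\tau_j\rceil,\quad L_j=2n_j .$$
Here $\ell_j$ is the short window and $L_j$ is the long window. The price grid is $\mathcal Q_j=\{k\varepsilon_j:1\le k\le2^j\}$. The rounds in $I_j=[n_j,2n_j)$ form the *survey* of the epoch.

Fix a large universal constant $A$, and then a large universal integer $j_0\ge4A$. Before epoch $j_0$ the learner posts arbitrary prices. Every inequality claimed "for large $j$" is ensured by the choice of $j_0$, and none involves $M$ or the delays. In particular, $\eta_j<1$ and $\ell_{j+1}\le n_j$.

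> **Algorithm 1: Two-Window Scouting (epoch $j\ge j_0$)**
>
> 1. From the previous survey, compute gap estimates $G_j:\mathcal Q_j\to[\eta_j,2]$ and candidates $\mathcal C_j$ (Stage II), and weights $\omega^i$ and offsets $o^i$ (Stage III). For $j=j_0$, use $G_j\equiv1$, $\mathcal C_j=\{1\}$ and $\omega^i=o^i=0$.
> 2. Run the race of Stage IV throughout the epoch. It supplies a distribution $\pi_t$ on $\mathcal C_j$ in each round.
> 3. In each round $t$, draw one of the following labels and post the corresponding price.
>    - *Probe $q$*, for $q\in\mathcal Q_j$, with probability $w(q)=Aj/(n_jG_j(q)^2)$, only if $t\in I_j$. Post $q$.
>    - *Scout*, with probability $\varepsilon_j$, only if $t\in I_j$. Post a uniform price.
>    - *Test*, with probability $1/2$. Post a price drawn from $\pi_t$.
>    - *Idle*, with the remaining probability. Post a price drawn from $\pi_t$.

These probabilities are valid because $\sum_qw(q)\le A/j\le1/4$ and $\varepsilon_j\le1/4$.

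**Stage I: Survey.** For $W\in\{\ell_{j+1},L_j\}$ and $q\in\mathcal Q_j$, define
$$\hat a^i_W(q)=\frac1{n_jw(q)}\sum_{t\in I_j}\mathbb 1\{\text{probe }q\}X^i_{t,W},$$
$$\hat h^s_W(q)=1\wedge\frac1{n_j\varepsilon_j}\sum_{t\in I_j}\mathbb 1\{\text{scout},P_t>q\}X^b_{t,W},\qquad
\hat h^b_W(q)=1\wedge\frac1{n_j\varepsilon_j}\sum_{t\in I_j}\mathbb 1\{\text{scout},P_t\le q\}X^s_{t,W}.$$
All of these are known by round $4n_j$. Set
$$\hat g=\sum_i\hat a^i_{L_j}\hat h^i_{L_j},\qquad \hat c^{\,i}=\hat a^i_{L_j}-\hat a^i_{\ell_{j+1}} .$$
Thus $\hat c^{\,i}$ measures the signals that arrive between the two windows.

For the analysis, let $a^i_{t,W}(p)=\mathbb E[X^i_{t,W}\mid\mathcal F_{t-1},P_t=p]$. Let $\bar a^i_W$ and $\bar\rho_j(W)$ be the averages of $a^i_{t,W}$ and $\rho_t(W)$ over $t\in I_j$. Define $\bar h^i_W$ and $\bar g_W$ from $\bar a_W$ exactly as $h^i$ and $g$ are obtained from $a$ in (1). Put $\bar c^{\,i}=\bar a^i_{L_j}-\bar a^i_{\ell_{j+1}}$.

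Rescaling $g$ does not change its maximizers, so we measure the bias of a window by
$$\beta_j(W)=\min_{\kappa\in[1/4,1]}\ \max_{q\in\mathcal Q_j}|\bar g_W(q)-\kappa g(q)|\le1 .$$
We have $0\le a^i-a^i_{t,W}\le\rho_t(W)$. Censoring therefore lowers the two terms of $g(p)$ by at most $2(1-p)\bar\rho_j(W)$ and $2p\bar\rho_j(W)$, so
$$\beta_j(W)\le2\bar\rho_j(W).\tag{2}$$

**Lemma 1 (Survey accuracy).** *There is an event $\mathcal E_j$ of probability at least $1-\varepsilon_j$ on which, for all $q\in\mathcal Q_j$ and both sides $i$,*
$$|\hat g(q)-\bar g_{L_j}(q)|\le G_j(q)/32,\tag{3}$$
$$|\hat c^{\,i}(q)-\bar c^{\,i}(q)|\le\varepsilon_j^{7/8}\bar c^{\,i}(q)+\varepsilon_j^{-7/8}G_j(q)^2.\tag{4}$$
*Moreover, $H_j=\max_{i,W,q}|\hat h^i_W(q)-\bar h^i_W(q)|$ satisfies $\mathbb EH_j\le C\varepsilon_j$.*

**Stage II: Localization.** For $q\in\mathcal Q_j$, let $\hat\Delta_j(q)=\max_{\mathcal Q_j}\hat g-\hat g(q)$. For $q\in\mathcal Q_{j+1}$, let $q^+$ be $q$ rounded up to $\mathcal Q_j$. The next epoch uses
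$$G_{j+1}(q)=\eta_{j+1}+\min\{1,\hat\Delta_j(q^+)\},\qquad \mathcal C_{j+1}=\{q\in\mathcal Q_j:\hat\Delta_j(q)\le\eta_{j+1}\}.$$
No price is discarded permanently, so the effect of a biased survey fades. We track that effect by
$$z_{j_0}=2,\qquad z_{j+1}=\frac{z_j}{16}+3\big(\beta_j(L_j)+M\varepsilon_j+\mathbb 1\{\mathcal E_j^c\}\big).\tag{5}$$
Call epoch $j$ *calm* if $z_j\le\eta_j/2$. The learner does not need to know which epochs are calm.

**Lemma 2 (Localization).** *For all $j\ge j_0$ and $q\in\mathcal Q_j$,*
$$\Delta(q)/8-z_j\le G_j(q)\le2\Delta(q)+2\eta_j+z_j,\tag{6}$$
*and every candidate has $\Delta(q)\le16\eta_j+8z_j$. If epoch $j$ is calm, then:*

- *$j>j_0$ and $\mathcal E_{j-1}$ holds;*
- *every maximizer of $g$ on $\mathcal Q_{j-1}$ is a candidate;*
- *every candidate has $\Delta(q)\le20\eta_j$ and $G_{j-1}(q)\le52\eta_j$.*

**Stage III: Correction for slow signals.** In Stages III and IV of epoch $j$, hats and bars refer to the survey of epoch $j-1$. Choose $W_j=L_{j-1}$ if $\hat c^{\,i}(q)\le\tau_j$ for both sides and all $q\in\mathcal C_j$. Otherwise choose $W_j=\ell_j$. Set
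$$\omega^i=\hat h^i_{W_j},\qquad o^i=\hat a^i_{W_j}-\hat a^i_{\ell_j}.$$
The offset is therefore either the small quantity $\hat c^{\,i}$ or zero.

**Lemma 3 (Offset accuracy).** *In a calm epoch $j$, every candidate $q$ satisfies*
$$|\bar a^i_{\ell_j}(q)+o^i(q)-\bar a^i_{W_j}(q)|\le\varepsilon_j .$$
*If in addition $W_j=\ell_j$, then $\bar\rho_{j-1}(\ell_j)\ge\tau_j/2$.*

**Stage IV: Short-window race.** We drop the subscript $j$. Each candidate starts with size $x(q)=1/j$ and index $U(q)=\infty$. The following *batch* is repeated until the epoch ends.

1. Let $\mathcal A$ be the set of all candidates with the largest index. Put $x_{\mathcal A}=\sum_{q\in\mathcal A}x(q)$ and $N=\ell+\lceil x_{\mathcal A}/\varepsilon^2\rceil$.
2. For $N+\ell$ rounds, use the distribution $\pi(q)=x(q)/x_{\mathcal A}$ on $\mathcal A$. Let $I$ be the first $N$ of these rounds.
3. For each $q\in\mathcal A$, compute
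$$\tilde a^i(q)=\frac2{N\pi(q)}\sum_{t\in I}\mathbb 1\{\text{test},P_t=q\}X^i_{t,\ell},\qquad v(q)=\sum_i\omega^i(q)\big(\tilde a^i(q)+o^i(q)\big).$$
Update $U(q)\leftarrow\min\{U(q),\ \varepsilon\lceil v(q)/\varepsilon+x(q)^{-3/4}\rceil\}$, and then double $x(q)$.

For a completed batch, let $\alpha^i(q)=N^{-1}\sum_{t\in I}a^i_{t,\ell}(q)$. Define the bias and the drift of the race by
$$Y_j=\min_{\kappa\in[1/4,1]}\max\Big|\sum_i\omega^i(q)\big(\alpha^i(q)+o^i(q)\big)-\kappa g(q)\Big|,\qquad \delta_j=\max\sum_i|\alpha^i(q)-\bar a^i_{\ell}(q)| .$$
Both maxima range over the completed batches and their active prices. The cost of the race is $\mathsf R_j=\sum_{t\in[n_j,8n_j)}\sum_q\pi_t(q)\Delta(q)$.

**Lemma 4 (Cost of the race).** *There is a random variable $\Psi_j\ge0$ with $\mathbb E\Psi_j\le CMn_j\varepsilon_j$ such that $\mathsf R_j\le\Psi_j+Cn_jY_j$ whenever epoch $j$ is calm.*

The four stages combine into one inequality, from which all our upper bounds follow.

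**Lemma 5.** *Let $J=\lfloor\log_8T\rfloor$. For every delay process, Algorithm 1 satisfies*
$$R_T\le C\Big(MT^{2/3}+\mathbb E\sum_{j_0\le j<J}n_j\beta_j(L_j)+\mathbb E\sum_{\text{calm }j\le J}n_j\min\{\eta_j,\ \beta_{j-1}(W_j)+\delta_j\}\Big).\tag{7}$$

We can now state the main result.

**Theorem 2.** *For stationary delays, Algorithm 1 satisfies, for every $T$,*
$$R_T\le C\big(MT^{2/3}+\mu_T\big),\qquad \mu_T=\sum_{d=0}^{T-1}\rho(d).$$

If delays do not depend on the price, then $\mu_T\le\mathbb E[D^s\wedge T]+\mathbb E[D^b\wedge T]$. Theorems 1 and 2 therefore match for every fixed $M\ge24$, uniformly over the horizon and the two delay distributions.

## 5 Online Bilateral Trade with Exogenous and Adversarial Delays

**Exogenous delays.** Each term of (1) is the product of a seller quantity and a buyer quantity. Exogenous censoring therefore multiplies all of $g$ by one constant, even if the two sides have different delay distributions. That constant does not need to be estimated.

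**Theorem 3.** *If delays are exogenous and $\Pr(D^i\le m)\ge1/2$ for both sides, Algorithm 1 satisfies*
$$R_T\le C\big(MT^{2/3}+m\big).$$

For $\Pr(D^i\ge t)=t^{-\alpha}$ with fixed $0<\alpha<1/3$, the minimax regret is thus $\Theta(T^{2/3})$ under exogenous delays. It is $\Theta(T^{1-\alpha})$ under valuation-dependent delays with the same marginals.

**Adversarial delays.** Define
$$\mathsf D=\mathbb E\sum_{t\le T}\sum_{d<T}\rho_t(d),\qquad \Lambda=\mathbb E\sum_{t\le T}\rho_t(t).$$
If the kernels ignore the current price, then $\mathsf D=\mathbb E\sum_t(D_t\wedge T)$ is the expected total delay, and $\Lambda$ is the expected number of rounds with $D_t>t$. Let $d_{\max}\le\infty$ be an upper bound on the delays at all prices.

**Theorem 4.** *For adversarial delays and $T\ge2$, Algorithm 1 satisfies*
$$R_T\le C\Big(MT^{2/3}+\min\big\{\sqrt{\mathsf D},\ d_{\max},\ \Lambda+T^{2/3}\log T\big\}\Big).$$

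For fixed $M\ge24$, the rates $T^{2/3}+m$, $T^{2/3}+d_{\max}$ and $T^{2/3}+\sqrt{\mathsf D}$ are minimax optimal whenever their second term is at most $T$. The first two claims follow from Theorem 1 with a constant delay $d$. For the third, note that the proof of Theorem 1 forces regret $d/256$ within the first $d$ rounds. All later delays can be set to zero, which leaves total delay $d^2$.

## 6 Conclusion and Discussion

Beyond the undelayed rate $T^{2/3}$, the cost of delay is the truncated mean when delays may depend on valuations. It is at most the median when they are exogenous, and it is the square root of the total delay when they are adversarial. One algorithm achieves all three with no logarithmic loss.

**Future directions.** Our universal constants are very large, so the algorithm establishes rates and is not tuned for practice. We do not claim that the linear dependence on $M$ is optimal. We also leave open how far the logarithm accompanying $\Lambda$ in Theorem 4 can be reduced, and the exact rate for each individual exogenous delay distribution.

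## A Concentration Inequality

We use a standard form of the inequality of Freedman (1975). Let $\zeta_t\in[0,1]$ be a finite adapted sequence. Put $\Sigma=\sum_t\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$ and $\Xi=\sum_t\zeta_t-\Sigma$.

We have $e^u\le1+u+u^2$ for $|u|\le1$, and the conditional variance of $\zeta_t$ is at most its conditional mean. Hence $\mathbb E\exp(\pm\theta\Xi-\theta^2\Sigma)\le1$ for each fixed $\theta\in(0,1]$. Markov's inequality gives, for $\lambda>0$,
$$\Pr\big(|\Xi|>\theta\Sigma+\lambda/\theta\big)\le2e^{-\lambda}.\tag{8}$$
Suppose that $\Sigma\le u$ almost surely, for a constant $u\ge1$. Taking $\theta=\min\{1,\sqrt{\lambda/u}\}$ and then integrating the tail gives
$$\Pr\big(|\Xi|>2\sqrt{u\lambda}+2\lambda\big)\le2e^{-\lambda},\qquad \|\Xi\|_r\le Cr\sqrt u\quad(r\ge1).\tag{9}$$
We apply these bounds conditionally on the past at the start of a survey or a batch.

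## B Omitted Proofs

### B.1 Proof of Theorem 1

It suffices to force each of the three terms separately.

**The statistical term.** Theorem 4 of Cesa-Bianchi et al. (2024) concerns a learner who sees both acceptance bits immediately. It gives worst-case regret at least $cT^{2/3}$ over i.i.d. instances with independent valuations and joint density at most $24$. The marginal densities of such instances are also at most $24$. A learner with immediate feedback can simulate independent delays with any distributions, so the bound carries over, even to exogenous delays.

The map $(S,B,p)\mapsto(1-B,1-S,1-p)$ preserves the gain from trade and exchanges the two sides. It therefore remains to force the buyer's term.

**Valuations.** For $\vartheta\in[0,1)$, put $p^\star=1/2+\vartheta/4$. Let $S$ be uniform on $[0,1]$, with an independent delay drawn from $\mathcal D^s$. Let $V$ be an independent uniform variable on $[0,1)$, and set
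$$B=\tfrac12+\tfrac14\big(V+\mathbb 1\{V<\vartheta\}\big).$$
Then $B$ is uniform on $[p^\star,p^\star+1/4)$.

By (1), $g'(p)=h^s(p)-f_B(p)p^2/2$. This derivative is at least $1/8$ below $p^\star$, at most $1/8-1/2=-3/8$ on $(p^\star,p^\star+1/4)$, and zero afterwards. Since $1-p^\star\le1/2$, it follows that
$$\Delta(p)\ge|p-p^\star|/8\qquad\text{for all }p\in[0,1].\tag{10}$$

**Delays.** Let $\nu$ be the first position at which the binary expansions of $V$ and $\vartheta$ differ, so that $\Pr(\nu=k)=2^{-k}$. With $V'$ independent and uniform on $[0,1)$, the variable $\chi=2^{-\nu}(1+V')$ is uniform on $(0,1)$.

Let $r_t=\mathcal D^b([t,\infty])$, and set $D^b=\#\{t\ge1:\chi<r_t\}$. Then $D^b\ge t$ exactly when $\chi<r_t$, so $D^b\sim\mathcal D^b$. For fixed $\vartheta$, the variable $V$ is a function of $B$. Hence $D^b$ is drawn from a kernel depending only on $B$. Different rounds use independent copies of these variables.

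**What the learner can know.** Draw $\vartheta$ uniformly. Fix $t$ with $r_t>0$, and let $k\ge0$ be the least integer with $2^{-k}\le r_t$. Then $2^{-k}\ge r_t/2$.

A buyer signal received before round $t$ has $D^b<t$. It therefore has $\chi\ge r_t\ge2^{-k}$, which implies $\nu\le k$. Whether $\nu\le k$ is determined by $V$ and the first $k$ digits of $\vartheta$. When $\nu\le k$, both $B$ and $D^b$ are determined by $V$, $V'$ and those digits.

By induction over rounds, $P_1,\dots,P_t$ are functions of the first $k$ digits of $\vartheta$ and of variables independent of $\vartheta$. Conditionally on all of these, $p^\star$ is uniform on an interval of length $2^{-k}/4$. Thus $\mathbb E|P_t-p^\star|\ge2^{-k}/16\ge r_t/32$.

By (10), the regret averaged over $\vartheta$ is at least
$$\frac1{256}\sum_{t\le T}r_t=\frac1{256}\,\mathbb E[D^b\wedge T].$$
Some value of $\vartheta$ attains at least this average. ∎

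### B.2 Proof of Lemma 1

Drop the subscript $j$ and take $\lambda=3j$.

The count defining $\hat a^i_L(q)$ has $\Sigma=nw(q)\bar a^i_L(q)\le Aj/G(q)^2$. By (9), except with probability $2e^{-3j}$,
$$|\hat a^i_L(q)-\bar a^i_L(q)|\le2\sqrt{3/A}\,G(q)+6G(q)^2/A\le G(q)/128,$$
since $A$ is large and $G\le2$.

A scouting count has $\Sigma\le n\varepsilon=\varepsilon^{-2}$, and clipping at $1$ cannot increase the error. With the same failure probability and for large $j$,
$$|\hat h^i_L(q)-\bar h^i_L(q)|\le2\varepsilon\sqrt{3j}+6j\varepsilon^2\le\eta/128\le G(q)/128 .$$
Because $\hat h$ and $\bar a$ lie in $[0,1]$, we have $|\hat a\hat h-\bar a\bar h|\le|\hat a-\bar a|+|\hat h-\bar h|$. Summing over the two sides gives (3).

For (4), apply (8) with $\theta=\varepsilon^{7/8}$ to the count defining $\hat c^{\,i}(q)$, and divide by $nw(q)$. The total failure probability is at most $12\cdot2^je^{-3j}\le2^{-j}$.

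To bound $H_j$, fix a side and a window. Consider a dyadic interval of length $2^{-k}$, where $0\le k\le j$. The count of scouting signals with price in this interval has $\Sigma\le\varepsilon^{-2}2^{-k}$, and $\varepsilon^{-2}2^{-k}\ge1$. By (9), its centered value divided by $n\varepsilon$ has $L^4$ norm at most $C\varepsilon2^{-k/2}$. The largest absolute error among the $2^k$ intervals of this length therefore has mean at most $C\varepsilon2^{-k/4}$.

Each of $(0,q]$ and $(q,1]$ is a disjoint union of dyadic intervals, at most one of each length. Summing over $k$, the two sides and the two windows gives $\mathbb EH_j\le C\varepsilon$. ∎

### B.3 Proof of Lemma 2

Inequality (6) is trivial when $z_j\ge2$. This covers $j=j_0$ and every epoch that follows a failure of the event in Lemma 1.

Suppose that (6) holds for $j$ and that $\mathcal E_j$ occurs. Let $\kappa$ attain $\beta_j(L_j)$, and put $e_j=(2\eta_j+z_j)/32+\beta_j(L_j)$. By (3) and (6), $|\hat g-\kappa g|\le\Delta/16+e_j$ on $\mathcal Q_j$. Since $\kappa\in[1/4,1]$,
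$$\Delta(q)/8-e_j\le\kappa g^\star-\hat g(q)\le2\Delta(q)+e_j .$$
Some grid point has $\Delta\le M\varepsilon_j$. The minimum of the middle expression over $\mathcal Q_j$ therefore lies in $[-e_j,\,2M\varepsilon_j+e_j]$. Subtracting this minimum gives
$$\Delta(q)/8-2e_j-2M\varepsilon_j\le\hat\Delta_j(q)\le2\Delta(q)+2e_j .\tag{11}$$

For $q\in\mathcal Q_{j+1}$ we have $|\Delta(q)-\Delta(q^+)|\le M\varepsilon_j/2$. Also, (5) and $\eta_j\le2\eta_{j+1}$ give
$$2e_j+3M\varepsilon_j\le\eta_{j+1}/4+z_{j+1}.\tag{12}$$
Hence
$$\Delta(q)/8-\eta_{j+1}/4-z_{j+1}\le\hat\Delta_j(q^+)\le2\Delta(q)+\eta_{j+1}/4+z_{j+1}.$$
Together with $\Delta\le1$, this proves (6) for $j+1$.

For $j>j_0$, a candidate has $G_j(q)\le2\eta_j$, so (6) gives $\Delta(q)\le16\eta_j+8z_j$. For $j=j_0$ this bound is trivial.

Now let epoch $j$ be calm. Then $z_j<1$, so $j>j_0$ and $\mathcal E_{j-1}$ holds. A maximizer $q^\star$ of $g$ on $\mathcal Q_{j-1}$ has $\Delta(q^\star)\le M\varepsilon_{j-1}$. By (11) and (12), $\hat\Delta_{j-1}(q^\star)\le\eta_j/4+z_j\le\eta_j$, so $q^\star$ is a candidate.

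Every candidate has $\Delta(q)\le16\eta_j+8z_j\le20\eta_j$. Finally, $z_{j-1}\le16z_j\le8\eta_j$, so (6) gives $G_{j-1}(q)\le(40+4+8)\eta_j$. ∎

### B.4 Proof of Lemma 3

Write $\varepsilon=\varepsilon_j$ and $\tau=\tau_j$. By Lemma 2, inequality (4) holds for survey $j-1$, and $G_{j-1}\le52j\varepsilon$ on the candidates. For large $j$, at every candidate and for both sides,
$$|\hat c-\bar c|\le2\varepsilon^{7/8}\bar c+52^2j^2\varepsilon^{9/8}\le2\varepsilon^{7/8}\bar c+\varepsilon/2.\tag{13}$$

If $W_j=L_{j-1}$, then $o=\hat c\le\tau$. By (13), $\bar c\le2\tau$ for large $j$. Applying (13) again gives $|o-\bar c|\le4\varepsilon^{9/8}+\varepsilon/2\le\varepsilon$, which is the first claim.

If $W_j=\ell_j$, then $o=0$ and the first claim is trivial. Some candidate has $\hat c>\tau$ on some side, and there (13) gives $\bar c\ge\tau/2$. Since $\bar c\le\bar\rho_{j-1}(\ell_j)$, the second claim follows. ∎

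### B.5 Proof of Lemma 4

Drop the subscript $j$. Fix a maximizer $q^\star$ of $g$ on $\mathcal Q_{j-1}$, and let $x_k=2^k/j$ for $k\ge0$.

**Noise.** For $q\in\mathcal Q_{j-1}$, let $\xi_{q,k}=\sum_i|\tilde a^i(q)-\alpha^i(q)|$ in the completed batch where $q$ is active with size $x_k$. Set $\xi_{q,k}=0$ if there is no such batch.

Whether a batch will be completed is known when it starts. Its counts at $q$ have $\Sigma\le N\pi(q)/2$, and $N\pi(q)/2\ge x_k/(2\varepsilon^2)\ge1$. Hence (9) gives
$$\|\xi_{q,k}\|_r\le Cr\,\varepsilon x_k^{-1/2}.\tag{14}$$
Define
$$Z=\sum_{k\ge0}\big(\xi_{q^\star,k}-\varepsilon x_k^{-3/4}\big)_+,\qquad \phi_{q,k}=\big(\xi_{q,k}+\varepsilon x_k^{-3/4}-2\varepsilon\big)_+,$$
$$\Phi=\varepsilon^{-2}\sum_{q}\sum_{k\ge0}x_{k+1}\phi_{q,k},\qquad \xi_{\max}=\max_q\xi_{q,0}.$$

For $\xi\ge0$ and $y>0$ we have $(\xi-y)_+\le\min\{\xi,\xi^4/y^3\}$. Combining this with (14) yields three bounds.

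- The $k$th term of $Z$ has mean at most $C\varepsilon\min\{x_k^{-1/2},x_k^{1/4}\}$.
- If $x_k\le1$, then $x_k\mathbb E\phi_{q,k}\le C\varepsilon x_k^{1/2}+\varepsilon x_k^{1/4}\le C\varepsilon x_k^{1/4}$.
- If $x_k>1$, then $\phi_{q,k}\le(\xi_{q,k}-\varepsilon)_+$, so $x_k\mathbb E\phi_{q,k}\le C\varepsilon/x_k$.

These bounds decay geometrically on both sides of $x_k=1$. There are at most $1/\varepsilon=2^j$ prices, and $n=\varepsilon^{-3}$. Using (14) with $r=j$ for the maximum, we obtain
$$\mathbb EZ\le C\varepsilon,\qquad\mathbb E\Phi\le Cn\varepsilon,\qquad\mathbb E\xi_{\max}\le Cj^{3/2}\varepsilon.\tag{15}$$

**Indices.** The rest of the argument is pathwise in a calm epoch, where $q^\star$ is a candidate. Let $\kappa$ attain $Y$. Since $\omega^i\in[0,1]$, a score computed at size $x_k$ satisfies $|v(q)-\kappa g(q)|\le Y+\xi_{q,k}$. Thus, at all times,
$$U(q^\star)\ge\kappa g(q^\star)-Y-Z.\tag{16}$$
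Suppose that $q$ enters a batch with size $x_k$, where $k\ge1$. Its previous update gives
$$U(q^\star)\le U(q)\le\kappa g(q)+Y+\phi_{q,k-1}+3\varepsilon .$$
Since $\kappa\ge1/4$ and $\Delta(q^\star)\le2M\varepsilon$, it follows that
$$\Delta(q)\le2M\varepsilon+4\big(2Y+Z+3\varepsilon+\phi_{q,k-1}\big).\tag{17}$$

**Main rounds.** Call the first $\lfloor x_{\mathcal A}/\varepsilon^2\rfloor$ rounds of a batch its *main* rounds. Let $y_{q,k}$ be the sum of $\pi_t(q)$ over the main rounds played while $q$ has size $x_k$, including those of an unfinished batch. Then $y_{q,k}\le x_k/\varepsilon^2$ and $\sum_{q,k}y_{q,k}\le7n$.

By Lemma 2, the terms with $k=0$ cost at most $(n/j)\cdot20\eta=20n\varepsilon$. Applying (17) to the other terms, the main rounds contribute at most
$$Cn(M\varepsilon+Y+Z)+4\Phi\tag{18}$$
to $\mathsf R_j$.

**Remaining rounds.** Each batch has at most $2\ell+1$ other rounds, and each of them costs at most $20\eta$. It remains to count the batches.

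The first batch contains every candidate. After it, the largest index is a multiple of $\varepsilon$ and never increases. It is at most $\kappa g(q^\star)+Y+\xi_{\max}+\varepsilon j^{3/4}+\varepsilon$. By (16), it takes at most
$$(2Y+Z+\xi_{\max})/\varepsilon+j^{3/4}+2$$
different values.

While the largest index keeps one value, the successive active sets are nested, so some price belongs to all of them. A price that completes a batch with size $x_k$ has $x_k/\varepsilon^2\le7n$, that is, $2^k\le7j2^j$. For large $j$, each price therefore takes part in at most $2j$ batches, and so each value of the largest index lasts at most $2j$ batches.

Since $\ell\le2n\tau$ and $\eta=j\varepsilon$, the remaining rounds cost at most
$$Cn\tau j^2\,(Y+Z+\xi_{\max}+j\varepsilon).\tag{19}$$
The sequence $\tau_jj^{7/2}$ is bounded. Let $\Psi_j$ be the sum of the terms in (18) and (19) that do not involve $Y$. The lemma follows from (15). ∎

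### B.6 Proof of Lemma 5

The rounds before epoch $j_0$ cost a universal constant. Since $\Delta\ge0$, we may bound the regret through the end of epoch $J$.

By (6), the probe and scout labels of one survey round have conditional expected cost at most
$$\varepsilon_j+8\sum_qw(q)\big(G_j(q)+z_j\big)\le(1+8A)\varepsilon_j+2z_j .$$
The test and idle labels of epoch $j$ have expected cost at most $\mathbb E\mathsf R_j$.

If epoch $j$ is not calm, Lemma 2 gives $\Delta\le40z_j$ on the candidates. Hence $\mathsf R_j\le280n_jz_j$.

If epoch $j$ is calm, Lemma 2 gives $\mathsf R_j\le140n_j\eta_j$. Moreover, for each side and with $W=W_j$,
$$\omega(\alpha+o)-\bar h_W\bar a_W=\omega(\alpha-\bar a_{\ell_j})+\omega(\bar a_{\ell_j}+o-\bar a_W)+(\omega-\bar h_W)\bar a_W .$$
Summing over the two sides and using Lemma 3 gives
$$Y_j\le\beta_{j-1}(W_j)+\delta_j+2\varepsilon_j+2H_{j-1}.$$
By Lemma 4, a calm epoch therefore satisfies
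$$\mathsf R_j\le\Psi_j+Cn_j(\varepsilon_j+H_{j-1})+Cn_j\min\{\eta_j,\ \beta_{j-1}(W_j)+\delta_j\}.$$
The first two terms are nonnegative, and by Lemmas 1 and 4 their total mean is at most $CMn_j\varepsilon_j$.

Finally, (5) gives
$$n_{j+1}z_{j+1}=\tfrac12n_jz_j+24n_j\big(\beta_j(L_j)+M\varepsilon_j+\mathbb 1\{\mathcal E_j^c\}\big).$$
Summing over $j$ and using $\Pr(\mathcal E_j^c)\le\varepsilon_j$,
$$\mathbb E\sum_{j_0\le j\le J}n_jz_j\le C+C\sum_{j_0\le j<J}n_j\big(\mathbb E\beta_j(L_j)+M\varepsilon_j\big).$$
Since $\sum_{j\le J}n_j\varepsilon_j\le\frac43T^{2/3}$, inequality (7) follows. ∎

### B.7 Proof of Theorem 2

Every $t\in I_j$ satisfies $t<L_j$. Hence (2) gives, for every delay process,
$$\sum_{j_0\le j<J}n_j\beta_j(L_j)\le2\sum_{j_0\le j<J}\sum_{t\in I_j}\rho_t(L_j)\le2\sum_{t\le T}\rho_t(t).\tag{20}$$
Under stationarity, the right side is at most $2\mu_T$. Stationarity also makes $a^i_{t,\ell}$ independent of $t$, so $\delta_j=0$. We split the last sum in (7) according to the selected window.

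A calm epoch with $W_j=L_{j-1}$ contributes at most $8n_{j-1}\beta_{j-1}(L_{j-1})$. By (20), these epochs contribute at most $16\mu_T$ in total.

In a calm epoch with $W_j=\ell_j$, Lemma 3 gives $\rho(\ell_j)\ge\tau_j/2$. Since $\ell_j\le T$,
$$\mu_T\ge\ell_j\rho(\ell_j)\ge n_j\varepsilon_j^{1/2}/2 .$$
Such an epoch contributes at most $n_j\eta_j\le2\mu_T\,j2^{-j/2}$, and these bounds sum to at most $C\mu_T$. Substituting into (7) completes the proof. ∎

### B.8 Proof of Theorem 3

Under exogenous delays, $\delta_j=0$ and $\bar a^i_W=\Pr(D^i\le W)\,a^i$. Therefore
$$\bar g_W=\Pr(D^s\le W)\Pr(D^b\le W)\,g,$$
and $\beta_j(W)=0$ whenever $W\ge m$. The first sum in (7) is at most $\sum_{j:\,2n_j<m}n_j\le m$.

Since $W_j\ge\ell_j$, the second sum has nonzero terms only when $\ell_j<m$. Each such term is at most
$$n_j\eta_j\le\ell_j\,j2^{-3j/4}\le m\,j2^{-3j/4},\tag{21}$$
and these bounds sum to at most $Cm$. ∎

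### B.9 Proof of Theorem 4

Set all delays after round $T$ to zero, which does not change $R_T$. By (20), the first sum in (7) has mean at most $2\Lambda$.

Let $\sigma_j=\sum_{t\le T}\rho_t(\ell_j)$. The quantities $\bar a^i_{\ell_j}$ and $\alpha^i$ are averages over at least $\ell_j$ rounds, so both lie in $[a^i-\sigma_j/\ell_j,\ a^i]$. Hence $\delta_j\le2\sigma_j/\ell_j$. Likewise, (2) gives $\beta_{j-1}(W_j)\le2\sigma_j/\ell_j$. By concavity of the minimum,
$$R_T\le C\Big(MT^{2/3}+\Lambda+\sum_{j_0<j\le J}n_j\min\{\eta_j,\ \mathbb E\sigma_j/\ell_j\}\Big).\tag{22}$$

**The bound in $\Lambda$.** The last sum in (22) is at most $\sum_{j\le J}j4^j\le CT^{2/3}\log T$.

**The bound in $d_{\max}$.** We have $\Lambda\le d_{\max}$, and $\sigma_j=0$ whenever $\ell_j\ge d_{\max}$. The other epochs are bounded as in (21), with $d_{\max}$ in place of $m$.

**The bound in $\mathsf D$.** If $\mathsf D=0$, then $\Lambda$ and all $\mathbb E\sigma_j$ vanish, so assume $\mathsf D>0$. For integers $1\le y\le T$, monotonicity gives $\rho_t(y)\le y^{-1}\sum_{d<T}\rho_t(d)$. Splitting the rounds at $t=\sqrt{\mathsf D}$ gives $\Lambda\le2\sqrt{\mathsf D}$.

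The same inequality gives $\mathbb E\sigma_j\le\mathsf D/\ell_j$. The $j$th term of the sum in (22) is therefore at most
$$n_j\min\{\eta_j,\ \mathsf D/\ell_j^2\}\le\frac{n_j}{\ell_j}\sqrt{\eta_j\mathsf D}\le\sqrt j\,2^{-j/4}\sqrt{\mathsf D}.$$
These terms sum to at most $C\sqrt{\mathsf D}$. ∎
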